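# Greedy Pruning with Group Lasso Recovers the Teacher Network from Every Local Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training with a group Lasso penalty, pruning by norm and fine-tuning is known to recover the correct rank in matrix sensing. We prove that the same pipeline recovers nonlinear networks, and that it does so from *every* local minimum of the regularized empirical loss. Neither a good initialization nor a small loss is assumed, output weights may have either sign, and labels are noisy. Our first theorem treats any network that is a sum of smooth units, trained with weight decay and group Lasso, under two identifiability conditions. We verify these for multi-head softmax attention, bias-free tanh networks and radial basis networks. Our second theorem treats ReLU networks with a linear skip connection and Gaussian inputs, trained with group Lasso alone. For every teacher with $r$ non-parallel neurons, each local minimum of a sufficiently wide student has exactly $r$ nonzero neurons. The required width is polynomial in $r$ and the teacher's conditioning, and independent of the dimension $d$. The required sample size is linear in $d$ and independent of the width. Fine-tuning then reaches error $O(\sigma\sqrt{rd/n})$.

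## 1 Introduction

A standard way to obtain a small network is to train a large one under a group Lasso penalty, delete the units of small norm, and fine-tune the rest [2]. Rajaraman, Devvrit, Mokhtari and Ramchandran [1] proved that this works for matrix sensing. Their argument uses two special facts: $UU^T$ is invariant under rotations of the columns of $U$, and the unregularized landscape is already benign. Nonlinear networks have neither property. For ReLU networks, spurious local minima are common [3] and can persist at every width [4]. This leaves the following question.

> *For nonlinear networks, does pruning a trained wide model return exactly the units of the ground truth, whichever local minimum training has reached?*

**Contributions.** We answer this question affirmatively in two settings.

- **Smooth units (Theorem 2 and Corollary 3).** Once the student is wide enough, pruning any local minimum leaves exactly one unit for each teacher unit. The theorem is not tied to an architecture or an input distribution. In particular, it gives a guarantee for pruning attention heads.
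- **ReLU units (Theorem 4).** With the regularizer of [1] and no other, every local minimum has exactly $r$ nonzero neurons. All bounds are polynomial. The teacher's neurons may be linearly dependent, and $r$ may exceed $d$.

In both settings the sample size is independent of the student's width $k$, whereas the bound in [1] grows as $k^2$. These are results about the landscape. Section 6 discusses computation.

Earlier guarantees on the number of neurons concern global minimizers. They cover adaptive group Lasso [5], noiseless ReLU teachers with orthogonal neurons and positive output weights [6], and sparsest interpolation [7]. For convex regularization, exact support recovery is proved when the minimal-norm dual certificate is nondegenerate [8, 9]. Local analyses show that student neurons align with the teacher's once the loss is small [10, 11], but they allow many copies of each neuron. Zimmermann et al. [4] exclude spurious minima for skip networks with positive weights and a planar teacher.

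The closest work is that of Pieper and Petrosyan [12]. For concave penalties and unrestricted width, they show that local minimizers have finitely many units and small loss. Our first step adapts their argument and the use of a zero unit in [13]. Our main task is to pass from small loss to the exact count. That concave penalties can remove incoherence conditions is known in sparse linear regression [15].

## 2 Setup and Algorithmic Framework

The learner observes $n$ independent samples $y_l=f_\star(x_l)+\varepsilon_l$, with independent noise $\varepsilon_l\sim\mathcal N(0,\sigma^2)$. We write $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$ for the population and empirical $L^2$ inner products. A network of width $k$ is
$$f=\sum_{i=1}^k m_ig_i,\qquad m_i\ge0,\quad g_i\in\mathcal G,$$
where $\mathcal G=-\mathcal G$ is a parametrized family of functions.

The *mass* $m_i$ stands for the squared norm of the penalized weights of unit $i$. In matrix sensing it is the squared norm of a column. For a ReLU neuron $a[w\cdot x]_+$ with $|a|=\|w\|$, it is $a^2+\|w\|^2$. A unit is *live* if $m_i>0$ and *dead* otherwise.

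**Regularization.** The objective is
$$F=\tfrac12\|y-f\|_n^2+\sum_{i=1}^k\phi(m_i),\qquad \phi(m)=\Lambda m+\lambda\frac{m}{\sqrt{m+\beta}}.$$
The first term of $\phi$ is weight decay. The second is the smooth group Lasso of [1].

**Definition.** A network is a *local minimum* if, whichever functions $g_i$ are assigned to its dead units, no sufficiently small change of the masses and of the parameters of the live units lowers $F$.

The assignment to dead units does not affect $F$. For homogeneous units, such as matrix columns or ReLU neurons, a zero weight vector can be perturbed in every direction. Every ordinary local minimum in weight space then satisfies the definition.

In place of the restricted isometry property we use the following condition. The class $\mathcal F$ and the conditioning parameter $\kappa\ge2$ are specified in each setting.

**Assumption 1.** We have $\|\varepsilon\|_n\le2\kappa$, and for all $h,h'\in\mathcal F$,
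$$|\langle h,h'\rangle_n-\langle h,h'\rangle|\le\delta,\qquad|\langle\varepsilon,h\rangle_n|\le\delta .$$

**Greedy pruning and fine-tuning.** The procedure is that of [1] with a different threshold. It needs an upper bound on $\kappa$ but not the value of $r$.

> **Algorithm 1.**
> 1. Find a local minimum of $F$.
> 2. Delete every unit with $m_i\le\lambda^{1/20}$.
> 3. Run gradient descent on $\frac12\|y-f\|_n^2$ over the remaining units.

## 3 Simpler objectives do not give pruning-friendly models

**Proposition 1.**

(a) Let $\lambda=0<\Lambda$, let $\mathcal G$ be continuously parametrized by a compact set, and let $k\ge(r+1)(n+1)$. Then $F$ has a global minimizer at which no threshold leaves exactly $r$ units.

(b) If $\beta=0<\lambda$ and $\mathcal G$ is bounded on the sample, the zero network is a local minimum.

(c) For ReLU networks without a skip connection and Gaussian inputs, let $\Lambda=0$ and let $\beta=\lambda$ be small. For the teacher $[x_1]_++[x_2]_+$, the population objective has a local minimum with four large neurons at every width $k\ge4$.

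*Proof.* (a) By Carathéodory's theorem, some minimizer has at most $n+1$ live units. Splitting each into $r+1$ equal copies leaves $F$ unchanged.

(b) Near zero, the loss falls by $O(\sum m_i)$, while the penalty is at least $\lambda\sum\sqrt{m_i}$.

(c) The teacher equals $[-x_1]_++[-x_2]_++[x_1+x_2]_+-[-x_1-x_2]_+$. The derivatives of this expression in its four weight vectors are linearly independent. So the four-neuron objective has a nearby local minimum with residual $O(\lambda)$. Small additional units lower the loss by $O(\lambda\sum m_i)$ and cost at least $\frac12\sqrt\lambda\sum m_i$. ∎

## 4 Explicit regularization gives pruning-friendly models: smooth units

We describe $\mathcal G$ near the teacher by charts. These are injective maps $G_1,\dots,G_r$ from an open Euclidean unit ball into $\mathcal G$, with disjoint images, smooth both pointwise in $x$ and as maps into $L^2$. A unit in the image of $G_j$ is parametrized by its chart coordinate. Put $\theta(g)=\|z\|$ if $g=G_j(z)$, and $\theta(g)=1$ for every other $g\in\mathcal G$. The class $\mathcal F$ consists of $\mathcal G$ and the first and second derivatives of the charts along unit vectors.

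**Assumption 2.** The teacher is $f_\star=\sum_{j=1}^r m_j^\star G_j(0)$, with $r,\sigma\le\kappa$ and $m_j^\star\in[1/\kappa,\kappa]$. Moreover:

(a) Every $g\in\mathcal G$, and every derivative of order at most $100$ of a chart along a unit vector, has $L^2$ norm at most $\kappa$.

(b) For all scalars $\alpha_j$ and vectors $e_j$,
$$\Big\|\sum_j\big(\alpha_jG_j(0)+\partial_{e_j}G_j(0)\big)\Big\|\ge\kappa^{-1}\sum_j(|\alpha_j|+\|e_j\|).$$

(c) Some $h_\star$ with $\|h_\star\|\le\kappa$ satisfies $\langle h_\star,G_j(0)\rangle=1$ for all $j$, and $\langle h_\star,g\rangle\le1-\theta(g)^2/\kappa$ for all $g\in\mathcal G$.

Condition (b) is local identifiability. Condition (c) certifies that the teacher is the representation of $f_\star$ of least total mass. Any certificate will do; it need not be the one of minimal norm.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Suppose Assumption 2 holds, and let
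$$0<\Lambda\le\kappa^{-C_0},\qquad\lambda=\Lambda^{7/4},\qquad\beta=\Lambda^{5/4},\qquad k\ge\lambda^{-3/2}.$$
Suppose Assumption 1 holds with $\delta=\Lambda^6$. Then at every local minimum of $F$:

1. Exactly $r$ units survive pruning. They can be written as $m_jG_j(z_j)$, with $|m_j-m_j^\star|+\|z_j\|\le\lambda^{1/20}$.
2. The deleted units have total mass at most $\lambda^{1/20}$.

**Corollary 3.** Let the input distribution have compact support with nonempty interior. Let $\Omega$ be a closed ball centered at $0$, and let $\mathcal G=\{v\cdot H_w:\|v\|=1,\ w\in\Omega\}$. Consider any teacher $\sum_jm_j^\star\,v_j\cdot H_{w_j}$ with $m_j^\star>0$ and $w_j$ interior to $\Omega$. Assumption 2 holds for some finite $\kappa$ in each of these cases.

1. **Softmax attention heads.** Here $x=(x_0,\dots,x_T)$ consists of a query and $T\ge3$ context tokens, the $w_j$ are distinct $d\times d$ matrices, and
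$$H_w(x)=\frac{\sum_{t=1}^Te^{x_t^Twx_0}\,x_t}{\sum_{t=1}^Te^{x_t^Twx_0}}.$$
2. **Tanh neurons.** Here $H_w(x)=\tanh(w\cdot x)$, and the $w_j$ are nonzero and distinct up to sign.
3. **Radial basis units.** Here $H_w(x)=e^{-\|x-w\|^2}$, and the $w_j$ are distinct.

For each small enough $\Lambda$ there is an $n_0$, independent of $k$, such that the conclusion of Theorem 2 holds with probability at least $1-e^{-D}$ whenever $D\ge1$ and $n\ge n_0D$.

**Proof sketch of Theorem 2.** Strong concavity of $\phi$ near zero forbids very light units. The number of live units is therefore bounded, and a wide network has a dead unit. Since reviving it cannot help, the residual is nearly uncorrelated with every $g\in\mathcal G$.

The certificate then concentrates the mass near the teacher, but too loosely to count units. We sharpen this using the fact that the residual's correlation with a unit is stationary at each live unit. The trapezoid rule then cancels the second-order terms, and the clusters shrink to radius about $\Lambda^{1/2}$.

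Finally, transfer mass between two units of a cluster while keeping their barycenter fixed. The loss has curvature about $\Lambda^2$ along this path, while the penalty has curvature about $-\lambda$, which is larger in magnitude. This path replaces the rotation of two columns used in [1]. The full proof is in Appendices A and B.

## 5 ReLU networks: finite sample analysis

For ReLU units the smoothness assumption fails. We exploit the kink instead, and need neither weight decay nor a certificate. Let $x\sim\mathcal N(0,I_d)$ and
$$f_\star=\sum_{j=1}^ra_j^\star[w_j^\star\cdot x]_++v_\star\cdot x,\qquad f=\sum_{i=1}^ka_i[w_i\cdot x]_++v\cdot x,$$
where $\|w_j^\star\|=1$. Put $m_i=a_i^2+\|w_i\|^2$ and leave $v$ unpenalized. Let $\kappa\ge2$ satisfy
$$r,\sigma\le\kappa,\qquad 1/\kappa\le|a_j^\star|\le\kappa,\qquad|w_j^\star\cdot w_{j'}^\star|\le1-1/\kappa\quad(j\ne j').$$
Every teacher with nonzero, pairwise non-parallel neurons has such a $\kappa$.

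**Theorem 4.** There is an absolute constant $C_0$ with the following property. Let $D\ge d$ and
$$\Lambda=0,\qquad0<\beta=\lambda\le\kappa^{-C_0},\qquad n\ge\lambda^{-40}D.$$
With probability at least $1-e^{-D}$, the following holds simultaneously for all $k\ge\lambda^{-3/2}$ and all ordinary local minima of $F$ in $(a,w,v)$.

1. Exactly $r$ of the pairs $(a_i,w_i)$ are nonzero.
2. After relabeling, $\operatorname{sgn}a_j=\operatorname{sgn}a_j^\star$ and $\min_\pm\|a_jw_j\pm a_j^\star w_j^\star\|\le\sqrt\lambda$ for each $j\le r$.

Taking $\lambda=\kappa^{-C_0}$ and $D=d$ gives $k\ge\operatorname{poly}(\kappa)$ and $n\ge d\operatorname{poly}(\kappa)$.

**Proof sketch of Theorem 4.** A dead unit again makes the loss small. Large neurons of opposite signs could still cancel, so this does not locate the student's mass. The main step, Lemma 7, bounds the residual at a stationary point by its correlations with the teacher's neurons and their derivatives.

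To prove that lemma, suppose those correlations are much smaller than the residual. Rescaling the neurons that are far from the teacher shows that the residual must be concentrated at fine scales near the teacher's directions. Contracting a cluster by a factor $t$ then multiplies its squared error by about $t^3$, which contradicts stationarity. This cubic scaling was observed for a split neuron in [10].

The lemma gives clusters of radius about $\lambda^{2/3}$. Concavity keeps live neurons about $\lambda^{1/2}$ apart, so each cluster is a single neuron. The full proof is in Appendix D.

### 5.1 Fine-tuning phase

For smooth units, we fine-tune the coordinates $W=(m_j,z_j)_{j\le r}$. For ReLU units, we write the pruned network as $f_W=\sum_js_j|W_j\cdot x|+v\cdot x$, with fixed signs $s_j$, and fine-tune $W=(W_1,\dots,W_r,v)$.

**Theorem 5.** In the setting of Theorem 2 or Theorem 4, let $\zeta=\sup_{h\in\mathcal F}|\langle\varepsilon,h\rangle_n|$. For an absolute constant $C$, gradient descent with step size $\kappa^{-C}$ satisfies
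$$\|f_{W_t}-f_\star\|\le\kappa^{C}\big((1-\kappa^{-2C})^t+\zeta\big).$$
In the ReLU setting, with probability at least $1-2e^{-D}$,
$$\limsup_{t\to\infty}\|f_{W_t}-f_\star\|\le C\sigma\sqrt{rD/n}.$$

With $D=d$, this is the parametric rate for the teacher's own architecture, with no dependence on $k$ or $\kappa$.

## 6 Implementing Algorithm 1

The theorems do not bound the time needed to find a local minimum. All the optimality conditions we use involve derivatives at one or two live units, except one: reviving a dead unit must not help. Checking this means maximizing the correlation of a single unit with the residual. Correlational statistical query lower bounds for signed ReLU networks [18] suggest that gradient methods cannot do so efficiently for every teacher covered by Theorem 4.

There are two further limitations. The exponent $C_0$ is large and has not been optimized. In Corollary 3, we prove that $\kappa$ is finite but give no polynomial bound on it.

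## 7 Conclusion

Group Lasso has two effects on a wide network. It keeps some units dead, which removes local minima of high loss. It also merges duplicate units, which makes norms a correct pruning criterion. Together these effects let pruning recover the teacher from any local minimum. Efficient training and deeper networks remain open.

# Supplementary material

The letters $C,c$ denote absolute constants, and $\asymp$ hides only such constants. Unless stated otherwise, $\lesssim$ and $O(\cdot)$ hide a factor $\kappa^C$, with $C$ independent of $C_0$. Since $C_0$ is chosen last, any fixed positive power of $\lambda$ outweighs these factors.

## A Wide networks contain dead units

We first put ReLU networks in the form of Section 2. The rescaling $(a_i,w_i)\mapsto(ta_i,w_i/t)$ preserves $f$, so $|a_i|=\|w_i\|$ at a local minimum. Since $[z]_+=(|z|+z)/2$, we can absorb the linear parts into $v$ and take
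$$\mathcal G=\{\pm\tfrac14|u\cdot x|:\|u\|=1\},\qquad\mathcal F=\{\operatorname{sgn}(u\cdot x)\,e\cdot x:\ u\in\mathbb R^d,\ \|e\|=1\}.$$
Here $\operatorname{sgn}0=1$, so $\mathcal F$ contains the linear functions $e\cdot x$. After translating $v$, the teacher has no linear part. Stationarity in $v$ makes $y-f$ empirically orthogonal to all linear functions.

**Lemma 6.** Under Assumption 1 and the parameter choices of Theorem 2 or 4, every local minimum satisfies:

1. Each live unit has $\langle y-f,g_i\rangle_n=\phi'(m_i)$. Moreover, $\phi'(m_i)-\Lambda\asymp\lambda m_i^{-1/2}$ and $-\phi''(m_i)\asymp\lambda m_i^{-3/2}$.
2. $\Lambda\sum_im_i+\lambda\sum_i\sqrt{m_i}\lesssim1$.
3. $|\langle y-f,g\rangle_n|\le\Lambda+\lambda/\sqrt\beta$ for all $g\in\mathcal G$.

*Proof.* We have
$$\phi'(m)=\Lambda+\lambda\frac{m+2\beta}{2(m+\beta)^{3/2}},\qquad\phi''(m)=-\lambda\frac{m+4\beta}{4(m+\beta)^{5/2}}.$$
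First- and second-order optimality in $m_i$ give the identity in part 1 and $|\phi''(m_i)|\le\|g_i\|_n^2\lesssim1$. Thus $m_i+\beta\gtrsim\lambda^{2/3}$. Since $\beta\le\lambda^{5/7}$, it follows that $m_i\gtrsim\lambda^{2/3}$ and $m_i\ge\beta$. This proves part 1.

Part 2 follows from
$$\sum_im_i\phi'(m_i)=\langle y-f,f\rangle_n\le\tfrac14\|y\|_n^2\lesssim1.$$

Consequently, the number of live units is $\lesssim\lambda^{-4/3}$, which is less than $k$. Assign $\pm g$ to a dead unit and differentiate in its mass to obtain part 3. ∎

## B Analysis of smooth units: Proof of Theorem 2

Put $R=f_\star-f$, $\eta(g)=\langle R,g\rangle$, $\eta_j(z)=\eta(G_j(z))$, and
$$M=\sum_im_i,\qquad M_\star=\sum_jm_j^\star,\qquad V=\sum_im_i\theta(g_i)^2,\qquad\epsilon=\Lambda^{1/8}.$$
Lemma 6 gives $M\lesssim1/\Lambda$. By Assumption 1,
$$\langle y-f,h\rangle_n=\langle R,h\rangle+O(\Lambda^5)\qquad(h\in\mathcal F).\tag{1}$$
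Lemma 6 and stationarity in the chart coordinates now give
$$\sup_{\mathcal G}|\eta|\le\Lambda+O(\Lambda\epsilon),\qquad\eta(g_i)\ge\Lambda-O(\Lambda^5),\qquad\|\nabla\eta_j(z_i)\|\lesssim\Lambda^5.\tag{2}$$
The second bound holds for all live units, and the third for live units $g_i=G_j(z_i)$.

**Step 1: coarse concentration.** This step is the usual certificate estimate [14]. By (2),
$$\|R\|^2=\sum_jm_j^\star\eta_j(0)-\sum_im_i\eta(g_i)\le\Lambda(M_\star-M)+O(\Lambda\epsilon).\tag{3}$$
Pairing $R$ with $h_\star$ gives
$$M_\star-M\le\kappa\|R\|-V/\kappa.\tag{4}$$
Together these yield $M\lesssim1$, $\|R\|^2\lesssim\Lambda\epsilon$ and $V\lesssim\epsilon$.

For $\rho\le1/2$, let $\mathcal C_j$ be the set of live units $G_j(z_i)$ with $\|z_i\|\le\rho$. Call the other live units *far*. Their total mass is at most $V/\rho^2$. Put
$$\Delta_j=m_j^\star-\sum_{i\in\mathcal C_j}m_i,\qquad e_j=\sum_{i\in\mathcal C_j}m_iz_i.$$
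Taylor expansion gives $R=\sum_j(\Delta_jG_j(0)-\partial_{e_j}G_j(0))+O(V/\rho^2)$ in $L^2$. By Assumption 2(b),
$$|\Delta_j|+\|e_j\|\lesssim\|R\|+V/\rho^2.\tag{5}$$

**Step 2: sharp concentration.** On a segment of length $h$, the Landau–Kolmogorov inequality bounds the $i$th derivative of $\eta_j$, for $i\le3$, by
$$C\big(h^{-i}\sup|\eta_j|+h^{100-i}\sup|\eta_j^{(100)}|\big).$$
The two suprema are $\lesssim\Lambda$ and $\lesssim\|R\|\lesssim\Lambda^{1/2}$. Take $h=\Lambda^{1/200}$. On $\|z\|\le1/2$, all derivatives of $\eta_j$ of order at most three along unit vectors are then $\lesssim\Lambda':=\Lambda^{63/64}$.

Take $\rho=\epsilon^{1/6}=\Lambda^{1/48}$. By (5), $\mathcal C_j$ has mass at least $m_j^\star/2$. It therefore contains a unit with $\|z_i\|^2\lesssim V\lesssim\epsilon$. Expanding about this unit and using (2),
$$\|\nabla\eta_j(0)\|\lesssim\Lambda'\sqrt\epsilon,\qquad|\eta_j(0)-\Lambda|\lesssim\Lambda'\epsilon.$$
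For every $i\in\mathcal C_j$, the trapezoid rule and the gradient bound in (2) give
$$\eta_j(z_i)-\eta_j(0)=\tfrac12\nabla\eta_j(0)\cdot z_i+O(\Lambda'\|z_i\|^3+\Lambda^5).$$
Substitute this into the identity in (3), and use (2) for the far units:
$$\begin{aligned}\|R\|^2&\le\sum_j\big(\Delta_j\eta_j(0)-\tfrac12\nabla\eta_j(0)\cdot e_j\big)-\Lambda\sum_{\rm far}m_i+O(\Lambda'\rho V+\Lambda^5)\\&\le\Lambda(M_\star-M)+O\big(\Lambda'\sqrt\epsilon\,(\|R\|+V/\rho^2)+\Lambda'\rho V+\Lambda^5\big).\end{aligned}$$
Here $\sqrt\epsilon/\rho^2=\rho$ and $\Lambda'\rho=\Lambda^{1+1/192}$. Applying (4) and absorbing the errors gives
$$\|R\|^2+\frac{\Lambda V}{2\kappa}\le2\kappa\Lambda\|R\|+O(\Lambda^5).$$
Hence $\|R\|\lesssim\Lambda$ and $V\lesssim\Lambda$.

**Step 3: merging.** Now take $\rho^2=\Lambda^{9/10}$. The far mass and each $|\Delta_j|$ are $\lesssim\Lambda^{1/10}$, so each $\mathcal C_j$ is nonempty. Suppose $\mathcal C_j$ contains two units $(m,z)$ and $(m',z')$. Consider the path
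$$\Big(m+t,\ z+\frac t{m+t}(z'-z)\Big),\qquad(m'-t,\ z').$$
At $t=0$,
$$\dot f=G_j(z)+\partial_{z'-z}G_j(z)-G_j(z'),\qquad\ddot f=\partial^2_{z'-z}G_j(z)/m.$$
Assumption 1 gives $\|\dot f\|_n\lesssim\rho^2$, and (1) gives $|\langle y-f,\ddot f\rangle_n|\lesssim\Lambda\rho^2/m$. Second-order optimality therefore requires
$$\lambda m^{-3/2}\lesssim\rho^4+\Lambda\rho^2/m\lesssim\rho^4/m.$$
Since $m\lesssim1$, this says $\Lambda^{7/4}\lesssim\Lambda^{9/5}$, which is false.

So each $\mathcal C_j$ consists of one unit. As $\lambda^{1/20}=\Lambda^{7/80}$ and $7/80<1/10$, both conclusions follow. ∎

## C Attention, tanh and radial basis units: Proof of Corollary 3

Let $\mathcal S$ be the closure in $C^2(\Omega)$ of the maps $w\mapsto\mathbb E[h(x)H_w(x)]$, for $h\in L^2$. It contains $w\mapsto H_w(x)$ for every $x$ in the support.

Apply to $H_\cdot(x)$ any continuous linear functional that vanishes on $\mathcal S$. The result is analytic in $x$ and vanishes on an open set, hence everywhere. By Hahn–Banach, $\mathcal S$ contains $H_\cdot(x)$ for every $x$, and therefore all its $x$-derivatives.

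We will check two properties. Let $\mathcal W$ be the set of the $w_j$, together with their negatives in the tanh case.

- **(I)** If $\sum_j\big(\dot v_j\cdot\Psi(w_j)+v_j\cdot\partial_{\dot w_j}\Psi(w_j)\big)=0$ for all $\Psi\in\mathcal S$, then all $\dot v_j$ and $\dot w_j$ vanish.
- **(II)** Some $\Psi\in\mathcal S$ has $\Psi(w_j)=v_j$ and $\|\Psi(w)\|^2\le1-c'\operatorname{dist}(w,\mathcal W)^2$, with $c'>0$.

These suffice. Use small charts around the points $(v_j,w_j)$. Condition (a) follows from compactness, and (I) gives (b). Next,
$$1-v\cdot\Psi=\tfrac12(1-\|\Psi\|^2)+\tfrac12\|v-\Psi\|^2.$$
So $v\cdot\Psi(w)$ attains its maximum $1$ only at the teacher's units, and does so nondegenerately. Approximate it in $C^2$ by a function $\langle h,v\cdot H_w\rangle$. By (b), a small correction to $h$ restores the values and first derivatives at those units. This gives (c).

By (b), small enough charts are injective and disjoint. The certificate also shows that their images have no other representations, apart from the symmetry $(v,w)\mapsto(-v,-w)$ for tanh.

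**Tanh and radial basis units.** Differentiate at $x=0$. All odd Taylor coefficients of tanh are nonzero, so in that case $\mathcal S$ contains all odd polynomials, hence all smooth odd functions. For radial basis units, $\mathcal S$ contains $e^{-\|w\|^2}$ times every polynomial, hence all smooth functions. Bump functions give (I) and (II).

**Attention.** Put $x_0=sa$, $x_1=b$ and $x_2=\dots=x_T=0$. Then
$$H_w(x)=\varsigma(s\,b^Twa)\,b,\qquad\varsigma(t)=(1+qe^{-t})^{-1},\qquad q=T-1.$$
For $\ell\ge1$,
$$\varsigma^{(\ell)}(0)=\pm\, qE_\ell(-q)/(1+q)^{\ell+1},$$
where $E_\ell$ is the Eulerian polynomial. It has integer coefficients and constant term $1$, so $E_\ell(-q)\equiv1\pmod q$. Since $q\ge2$, no Taylor coefficient of $\varsigma$ vanishes. Thus $\mathcal S$ contains $w\mapsto\chi(b^Twa)\,b$ for every polynomial $\chi$, and hence for every smooth $\chi$.

For generic $a,b$, the numbers $b^Tw_ja$ are distinct and $v_j\cdot b\ne0$. The hypothesis of (I) then forces $\dot v_j\cdot b=0$ and $b^T\dot w_ja=0$. This proves (I).

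For (II), draw a uniform unit vector $a$ and an independent uniform orthonormal basis $(b_l)$. Condition on the event that $|b_l^T(w_j-w_{j'})a|>3\rho$ for all $l$ and $j\ne j'$. This has positive probability for small $\rho>0$. Take a smooth $\chi\ge0$ supported on $[-1,1]$, with $\chi(0)=1$ and $\chi(t)\le1-t^2$ there. For $h\le\rho$, set
$$\Psi(w)=\mathbb E\sum_{j,l}\chi\big(b_l^T(w-w_j)a/h\big)\,(v_j\cdot b_l)\,b_l.$$
If $\|w-w_j\|_F\le\rho$, only index $j$ contributes. Then $\Psi(w_j)=v_j$, and Jensen's inequality gives
$$\|\Psi(w)\|^2\le1-\rho^{-2}\,\mathbb E\sum_l(v_j\cdot b_l)^2\big(b_l^T(w-w_j)a\big)^2.$$
The quadratic form on the right is positive definite. At all other $w$,
$$\|\Psi(w)\|\le\sum_{j,l}\mathbb P\big(|b_l^T(w-w_j)a|\le h\big),$$
which tends to zero as $h\to0$, uniformly by compactness. This proves (II).

**Sampling.** In all three cases, $\mathcal F$ is uniformly bounded on the support and Lipschitz in a bounded finite-dimensional parameter. A net argument with Hoeffding's inequality and Gaussian tails gives Assumption 1 for $n\ge n_0D$. ∎

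## D Analysis of ReLU units: Proof of Theorem 4

### D.1 Sampling and optimality conditions

We first show that Assumption 1 holds with probability at least $1-e^{-D}$ if $n\ge C\kappa^3\delta^{-3}D$.

Let $\varsigma(x)=\operatorname{sgn}(u\cdot x)\operatorname{sgn}(u'\cdot x)$. It suffices to control $(\mathbb E_n-\mathbb E)[\varsigma\,(e\cdot x)^2]$ for $e$ in a $1/4$-net of size $9^d$. Truncate $(e\cdot x)^2$ at $B=C\log(2/\delta)$. The excess does not depend on $\varsigma$, is subexponential, and has mean at most $\delta/20$. Bernstein's inequality bounds its empirical mean by $\delta/10$ on the net.

By Sauer's lemma, $\varsigma$ has at most $(en/d)^{2d}$ patterns on the sample. Symmetrization and bounded differences then bound the truncated deviation by $CB\sqrt{(D/n)\log(en/D)}\le\delta/4$.

Given the inputs, each vector $\mathbb E_n[\varepsilon\operatorname{sgn}(u\cdot x)x]$ is Gaussian with covariance at most $2\sigma^2I/n$. A union bound over patterns gives
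$$\zeta\le\zeta_n:=C\sigma\sqrt{(D/n)\log(en/D)}\le\delta.\tag{6}$$
The bound on $\|\varepsilon\|_n$ is a chi-square tail bound. We may therefore take $\delta=\lambda^{12}$.

For the rest of this appendix, write $w_j=w_j^\star$ and $c_j^\star=a_j^\star/2$. Write the live units as $c_i|u_i\cdot x|$, with $\|u_i\|=1$ and $|c_i|=m_i/4$. For a signed measure $\alpha$ on the sphere, put $f_\alpha=\int|u\cdot x|\,d\alpha(u)$ and $\langle\alpha,\alpha'\rangle=\langle f_\alpha,f_{\alpha'}\rangle$. Define
$$\nu=\sum_jc_j^\star\delta_{w_j}-\sum_ic_i\delta_{u_i},\qquad\eta(u)=\mathbb E[f_\nu(x)\,|u\cdot x|],\qquad M=\sum_j|c_j^\star|+\sum_i|c_i|.$$
Let $\operatorname{dist}(u,u')=\min_\pm\|u\pm u'\|$, and let $\theta_i$ be the distance from $u_i$ to the nearest $w_j$.

We have $\nabla\eta(u)=\mathbb E[f_\nu\operatorname{sgn}(u\cdot x)x]$ and $\eta(u)=u\cdot\nabla\eta(u)$. For unit vectors, Cauchy–Schwarz gives
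$$\|\nabla\eta(u)\|\le\|\nu\|\le M,\qquad\|\nabla\eta(u)-\nabla\eta(u')\|\le C\|\nu\|\,\|u-u'\|^{1/2}.\tag{7}$$

Lemma 6 gives $M\le\lambda^{-3}$. Since $f_\nu$ is even, stationarity in $v$ and Assumption 1 give $\|v\|\le2\delta(M+1)$. Hence
$$|\langle y-f,h\rangle_n-\langle f_\nu,h\rangle|\le\epsilon:=\lambda^8\qquad(h\in\mathcal F).$$
Put $\gamma_i=4\phi'(m_i)\asymp\lambda|c_i|^{-1/2}$. Every local minimum satisfies
$$\|\nabla\eta(u_i)-\operatorname{sgn}(c_i)\gamma_iu_i\|\le\epsilon,\tag{8}$$
$$|\eta(u)|\le5\sqrt\lambda\qquad(\|u\|=1),\tag{9}$$
$$\lambda|c_i|^{-3/2}\le C\operatorname{dist}(u_i,u_{i'})^2\qquad(i\ne i').\tag{10}$$

For (8), move $|c_i|u_i$ in an arbitrary unit direction $e$. On the sample, the one-sided derivative of the absolute value is $\operatorname{sgn}((u_i+te)\cdot x)\,e\cdot x$ for all small $t>0$. This function lies in $\mathcal F$. Pass to the population and let $t\downarrow0$.

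Inequality (9) follows from part 3 of Lemma 6. Inequality (10) is second-order optimality along $(c_i+t,c_{i'}-t)$.

### D.2 Moment expansion

The indices $s,t$ are even throughout. With $\rho=u\cdot u'$, the arc-cosine formula [19] gives
$$\mathbb E\,|u\cdot x||u'\cdot x|=K(\rho)=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)=\sum_sb_s\rho^s,$$
$$\frac{b_{s+2}}{b_s}=\frac{(s-1)^2}{(s+1)(s+2)},\qquad b_s\asymp(1+s)^{-5/2},\qquad\sum_sb_s=\sum_ssb_s=1.$$
Let $T_s(\alpha)=\int u^{\otimes s}d\alpha$, so that $\|\alpha\|^2=\sum_sb_s\|T_s(\alpha)\|^2$. Abbreviate $T_s=T_s(\nu)$ and $\tau_s=\|T_s\|$.

Put $p_j(u)=w_j\cdot u$ and $\Psi_t=\sum_jp_j^t$, and let $S_j$ denote contraction of a tensor with $w_j$. Since $T_s(p_j^t\alpha)=S_j^tT_{s+t}(\alpha)$,
$$\|p_j^t\alpha\|\le C(1+t)^{5/4}\|\alpha\|.\tag{11}$$

Separation of the teacher gives two estimates, for every tensor $T$ of order at least $a$ and every $L$:
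$$\sum_j\|S_j^aT\|^2\le(1+re^{-a/\kappa})\|T\|^2,\qquad|p_j(u)\,\rho\,p_{j'}(u')|^L\le e^{-L/3\kappa}\quad(j\ne j').\tag{12}$$
The first follows from the Gram matrix of the $w_j^{\otimes a}$. The second follows from $|\rho|\le e^{-\operatorname{dist}(u,u')^2/2}$ and the triangle inequality.

The function $1-\max_jp_j^t$ vanishes at every $w_j$ and is at least $\frac13\min(1,t\theta_i^2)$ at $u_i$. For $t\ge L$, it differs from $1-\Psi_t$ by at most $re^{-L/4\kappa}$. Integrating it against $\eta\,d\nu$ and using (8),
$$\langle\nu,(1-\Psi_t)\nu\rangle+\tfrac13\sum_i|c_i|\gamma_i\min(1,t\theta_i^2)\le\epsilon M+rM^2e^{-L/4\kappa}.\tag{13}$$

### D.3 The residual is controlled at the teacher's neurons

**Lemma 7.** There is an absolute constant $A$ with the following property. Let $J=\max_j\|\nabla\eta(w_j)\|$, and let $L\ge A\kappa^2$ be even. If (8) holds with $\gamma_i\ge0$, then
$$\|\nu\|^2\le L^A\big(J^2+\epsilon M+M^2e^{-\sqrt L/A}\big).$$

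The proof borrows two devices from elliptic equations: hole filling [16] and a scaling identity [17]. In this subsection, $O(\cdot)$ hides only absolute constants.

*Proof.* Suppose the inequality fails, and rescale so that $\|\nu\|=1$. Call a quantity *negligible*, written $\mathrm{negl}$, if it is at most $L^{C-A/2}$ with $C$ independent of $A$. Then $J$, $\epsilon M$, $Me^{-c\sqrt L}$ and $M^2e^{-c\sqrt L}$ are negligible. We choose $A$ last.

For even $N\ge L$, define
$$\mathrm{lo}(N)=\sum_{s<N}b_s\tau_s^2,\qquad\mathrm{hi}(N)=\sum_{s\ge N}(N/s)^{1/4}b_s\tau_s^2.$$
We expand the first term of (13) by degree.

**Step 1: high degrees.** Let $L\le t\le128N$. For $s\ge N$, (12) gives $\|T_s(\Psi_t\nu)\|^2\le\tau_{s+t}^2+\mathrm{negl}$. For $s\ge N+t$, we have $b_{s-t}-b_s\le C(N/s)b_s$. Using $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ and shifting the index,
$$\sum_{s\ge N}b_s\langle T_s,T_s((1-\Psi_t)\nu)\rangle\ge\tfrac12\sum_{s\ge N}b_s\|T_s((1-\Psi_t)\nu)\|^2-C\,\mathrm{hi}(N)-\mathrm{negl}.\tag{14}$$

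**Step 2: low degrees.** Let $L^2\le N\le L^{C}$. Stack the components of $T_s$ around the $r$ teacher directions:
$$P_{s,q}=\Big(\int p_j^{s-q}\,(u-p_jw_j)^{\otimes q}\,d\nu\Big)_{j\le r}.$$
The binomial theorem gives
$$\langle T_s,T_s(\Psi_t\nu)\rangle=\sum_q\binom sq\langle P_{s,q},P_{s+t,q}\rangle,\qquad\sum_j\|S_j^aT_s\|^2=\sum_q\binom{s-a}q\|P_{s,q}\|^2.$$
Put $\omega_s=\sqrt r$ for $s<L$ and $\omega_s=1$ otherwise. Then
$$\binom sq^{1/2}\|P_{s,q}\|\le C\,2^q\omega_s\tau_s.\tag{15}$$
For $s\ge L$ and $q\le s/4$, this follows from (12) with $a=s/2$, since $\binom sq\le4^q\binom{s/2}q$. In the remaining cases take $a=0$, noting that $r\le4^q$ when $q>L/4$.

We average over $t\in[64N,128N]$ with tent-shaped probability weights $\pi_t$. They satisfy $\pi_t\le C/N$ and $|\pi_{t+2}-\pi_t|\le C/N^2$ for all $t$. Write $\bar P_{s,q}=\sum_t\pi_tP_{s+t,q}$. By Cauchy–Schwarz,
$$\bar\tau:=\frac1N\sum_{64N\le t\le129N}\tau_t\le CN^{3/4}\sqrt{\mathrm{hi}(N)}.$$

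Let $s<N$. By (15), the term of index $q$ is at most $C\omega_s4^q(s/t)^{q/2}\tau_s\tau_{s+t}$. After averaging, the terms with $q\ge2$ therefore total at most $C\omega_s(s/N)\tau_s\bar\tau$.

For $q\le1$, shifting the weights gives
$$\|\bar P_{0,q}\|\le CN^{-q/2}\bar\tau,\qquad\|\bar P_{s,q}-\bar P_{0,q}\|\le C(s/N)N^{-q/2}\bar\tau.$$
So replacing $\bar P_{s,q}$ by $\bar P_{0,q}$ causes an error of the same size. Since $\sum_{s<N}b_ss^2\omega_s^2\le C\sqrt N$, all these errors sum to at most
$$C\,\frac{\bar\tau}N\sum_{s<N}b_s\,s\,\omega_s\tau_s\le C\sqrt{\mathrm{lo}(N)\,\mathrm{hi}(N)}.$$

What remains is $\sum_{q\le1}\big\langle\sum_{s<N}b_s\binom sqP_{s,q},\ \bar P_{0,q}\big\rangle$. The inner sums, taken over *all* $s$, are the values and tangential gradients of $\eta$ at the $w_j$. They have norm at most $\sqrt rJ$. By (15) and Cauchy–Schwarz, their tails over $s\ge N$ have norm at most $CN^{q/2-3/4}\sqrt{\mathrm{hi}(N)}$. So what remains is at most $C\,\mathrm{hi}(N)+\mathrm{negl}$ in absolute value.

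Combining this with the averages of (13) and (14),
$$\mathrm{lo}(N)\le C\sqrt{\mathrm{lo}(N)\,\mathrm{hi}(N)}+C\,\mathrm{hi}(N)+\mathrm{negl}.$$
Thus $\mathrm{lo}(N)\le C_1\mathrm{hi}(N)+\mathrm{negl}$. The constant $C_1$ does not depend on the allowed range of $N$.

**Step 3: hole filling.** Let $Q=\mathrm{lo}+\mathrm{hi}\le1$. Then
$$Q(N/16)\le Q(N)-\tfrac12\mathrm{hi}(N)\le\Big(1-\frac1{2C_1+2}\Big)Q(N)+\mathrm{negl}.$$
Iterating over $O(\log L)$ scales gives $Q(L^2)\le L^{-100}$. In particular,
$$\tau_s\le L^{-47}\qquad(s<L^2).\tag{16}$$

Now use (13) and (14) with $N=L$, bounding the degrees below $L$ by (16). This gives $\|(1-\Psi_t)\nu\|\le L^{-46}$ for $t\in\{L,L+2,2L\}$.

Set $\nu_j=p_j^{2L}\nu$. By (12), the measure $(1-p_j^2)\nu_j$ differs negligibly from $p_j^L(\Psi_L-\Psi_{L+2})\nu$. Using (11), we obtain
$$\Big\|\nu-\sum_j\nu_j\Big\|\le L^{-44},\qquad\|(1-p_j^2)\nu_j\|\le L^{-44}.\tag{17}$$
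Fix $j$ with $\|\nu_j\|\ge1/(2r)$. Write $w=w_j$, $p=w\cdot u$, $p'=w\cdot u'$, $X=p^2$, $Y=p'^2$ and $z=w\cdot x$.

**Step 4: contracting toward $w$.** Consider the tangent vector field
$$\xi(u)=\psi(X)\,p\,(w-pu),\qquad\psi(X)=2X^L-X^{2L}.$$
It vanishes at $w$ and is exponentially small at the other teacher directions. Note that $\psi(1)=1$ and $\psi'(1)=0$.

For a kernel $\mathsf G$, write $\mathsf G(\alpha,\alpha')=\iint\mathsf G\,d\alpha\,d\alpha'$. By (8),
$$\mathsf B(\nu,\nu)=2\int\xi\cdot\nabla\eta\,d\nu\ \text{ is negligible},\qquad\mathsf B=K'(\rho)\big(\xi(u)\cdot u'+\xi(u')\cdot u\big).\tag{18}$$
Define
$$\mathsf D=K'(\rho)\big(2pp'-(X+Y)\rho\big),\qquad\mathsf H=(X-Y)^2\rho K'(\rho),\qquad\mathsf Z=\mathbb E[z^2|u\cdot x||u'\cdot x|].$$
Then
$$\begin{aligned}\mathsf B&=\frac{\psi(X)+\psi(Y)}2\,\mathsf D-\frac{\psi(X)-\psi(Y)}{2(X-Y)}\,\mathsf H,\\\mathsf H&=2(X+Y)\,pp'(1-\rho^2)K'-(2pp'\rho+X+Y)\,\mathsf D,\\\mathsf D&=\mathsf Z-(1+X+Y)K.\end{aligned}\tag{19}$$
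The first two identities are algebraic. The third is $\mathbb E[(z^2-1)g]=\mathbb E[z\,\partial_zg]$ applied to $g=|u\cdot x||u'\cdot x|$, together with
$$\mathbb E[\operatorname{sgn}(u\cdot x)\,x\,|u'\cdot x|]=K(\rho)u+K'(\rho)(u'-\rho u).$$

*Boundedness.* Let $\|\alpha\|_*=\|\alpha\|+e^{-L/8}\|\alpha\|_{\rm TV}$. Say that $\mathsf G$ has size $B$ if $|\mathsf G(\alpha,\alpha')|\le B\|\alpha\|_*\|\alpha'\|_*$ for all $\alpha,\alpha'$.

The kernel $pp'\rho^{s-1}$ gives the form $\langle S_jT_s(\alpha),S_jT_s(\alpha')\rangle$. The coefficients of $\rho^{s-1}$ in $\rho K$ and in $(1-\rho^2)K'$ are $O(b_s)$. Hence $K$, $pp'\rho K$ and $pp'(1-\rho^2)K'$ have size $C$.

The kernels $\mathsf Z$ and $pp'\rho\,\mathsf Z$ are positive semidefinite. Their quadratic forms are $\mathbb E[z^2\|g\|^2]$, for $g=f_\alpha$ and $g=\int p\,u\,|u\cdot x|\,d\alpha$ respectively. In both cases $\mathbb E\|g\|^2\le C\|\alpha\|^2$ and $\mathbb E\|g\|^4\le3\|\alpha\|_{\rm TV}^4$. Splitting at $z^2=L$ shows that both have size $CL$.

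By (11) and (19), $\mathsf D$ and $\mathsf H$ have size $CL$, and $\mathsf B$ has size $L^5$.

*Localization.* By (17), we may replace $\nu$ in (18) by $\sum_{j'}\nu_{j'}$, at a cost of $O(L^{-30})$. For $j'\ne j$, terms in which $\xi$ is integrated against $\nu_{j'}$ are negligible by (12).

In the other cross terms, expand $K'=\sum_ssb_s\rho^{s-1}$. The part with $s>L$ is negligible, again by (12). Each term with $s\le L$ is a bounded combination of inner products of contractions of tensors $T_{s'}$ with $s'<L^2$, so (16) applies. Thus
$$\mathsf B(\nu,\nu)=\mathsf B(\nu_j,\nu_j)+O(L^{-30}).$$

By (11), (17) and telescoping, $\|X^a\nu_j-\nu_j\|_*\le L^{-41}$ for $a\le2L$. We may therefore set $X=Y=1$ in the polynomial prefactors in the first and third lines of (19). The term containing $\mathsf H$ disappears because $\psi'(1)=0$. We obtain
$$\mathsf B(\nu,\nu)=\mathsf Z(\nu_j,\nu_j)-3\|\nu_j\|^2+O(L^{-30}).\tag{20}$$

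**Step 5: the residual lies near the kink.** Put
$$g=f_{\nu_j},\qquad h=\int\operatorname{sgn}(p)\,u\,d\nu_j,\qquad g_0=\operatorname{sgn}(z)\,h\cdot x.$$
We have $|u\cdot x|=\operatorname{sgn}(p)\operatorname{sgn}(z)\,u\cdot x$ unless $|(u-pw)\cdot x|\ge|pz|$.

If $1-p^2\le L^{-1/2}$, this exception and the event $|z|>1/4$ occur together with probability at most $2e^{-c\sqrt L}$. For all other $u$, the weight $p^{2L}$ is at most $e^{-\sqrt L}$. Therefore
$$\|z(g-g_0)\|\le\tfrac14(\|g\|+\|h\|)+\mathrm{negl}.$$

We test against $z\,h\cdot x$. On one hand,
$$\mathbb E[g_0\,z\,h\cdot x]=\mathbb E[|z|(h\cdot x)^2]\ge\tfrac34\|h\|^2.$$
On the other hand, by (16),
$$\mathbb E[g\,z\,h\cdot x]=\sqrt{2/\pi}\;w^T\big(T_0(\nu_j)I+T_2(\nu_j)\big)h=O(L^{-47})\|h\|.$$
It follows that $\|h\|\le\frac12\|g\|+O(L^{-47})$. Since $\|zg_0\|\le\sqrt3\|h\|$, we get $\|zg\|\le\frac54\|g\|+O(L^{-47})$.

Hence $\mathsf Z(\nu_j,\nu_j)\le2\|\nu_j\|^2+O(L^{-30})$. By (20),
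$$\mathsf B(\nu,\nu)\le-\frac1{4r^2}+O(L^{-30}).$$
This contradicts (18). ∎

### D.4 Putting it all together

Take an even $L\asymp\kappa^2\log^2(1/\lambda)$, large enough that Lemma 7 applies and the exponential errors in Lemma 7 and (13) are at most $\lambda^5$. In this subsection, $\lesssim$ hides a factor $L^C$. Any fixed positive power of $\lambda$ still outweighs such factors.

Lemma 7 gives $\|\nu\|\lesssim J+\lambda^2$. Also, (8) gives
$$\|\nu\|^2+\sum_i|c_i|\gamma_i\le\sum_j|c_j^\star||\eta(w_j)|+\epsilon M.\tag{21}$$
By (9), $E:=\max(\|\nu\|,\lambda)\le\lambda^{1/5}$.

For $N\ge L$, the average of $\sum_sb_s\tau_{s+t}^2$ over $t\in[N,2N]$ is at most $CN^{3/2}\|\nu\|^2$. Indeed, $\tau_{s'}^2$ receives weight at most $C/N$ when $s'\le4N$, and at most $Cb_{s'}$ otherwise. So some $t\in[N,2N]$ satisfies
$$\tau_t+\|\Psi_t\nu\|\lesssim N^{3/4}E.\tag{22}$$

**Each teacher neuron has a cluster.** Apply (22) with $N=(L^{-C}/E)^{4/3}$, so that $|\int p_j^t\,d\nu|\le\tau_t\le1/(8\kappa)$. The atom at $w_j$ contributes at least $1/(2\kappa)$ in absolute value. The other teacher atoms, and the units farther than $\varrho=\sqrt{L/N}\lesssim E^{2/3}$ from $w_j$, contribute at most $\lambda$. So the set $\mathcal C_j$ of live units within $\varrho$ of $w_j$ satisfies
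$$\sum_{i\in\mathcal C_j}|c_i|\ge1/(4\kappa).$$

**The residual is of order $\lambda$.** If $\mathcal C_j$ has one unit, that unit has $\gamma_i\lesssim\lambda$. If it has several, (10) gives $\gamma_i\lesssim\lambda^{2/3}E^{4/9}\le E^{10/9}$ for each of them. By (7) and (8),
$$J\lesssim\lambda+E^{10/9}+E^{4/3}.$$
Lemma 7 now gives $E\lesssim\lambda+E^{10/9}$. Since $E\le\lambda^{1/5}$, we conclude that $E\lesssim\lambda$.

**Each cluster is one neuron.** By (21), $\sum_i\sqrt{|c_i|}\lesssim1$. So by (10), distinct live units are at distance $\gtrsim\lambda^{1/2}$. Since $\varrho\lesssim\lambda^{2/3}$, each $\mathcal C_j$ has exactly one element.

**There are no other live neurons.** Suppose a live unit $i$ lies in no cluster. It is within $2\theta_i$ of a cluster's unit, so (10) gives
$$\lambda\lesssim|c_i|^{3/2}\theta_i^2\lesssim\theta_i^2.$$
For every $N\ge L$, (13) and (22) give
$$\sqrt{|c_i|}\,\min(1,N\theta_i^2)\lesssim N^{3/4}\lambda.$$
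Taking $N=L$ yields $\sqrt{|c_i|}\,\theta_i^2\lesssim\lambda$, and hence $|c_i|\gtrsim1$. Taking $N=1/\lambda$ yields $\sqrt{|c_i|}\lesssim\lambda^{1/4}$. These bounds are incompatible.

Exactly $r$ units are therefore live. Finally, $|\int p_j^L\,d\nu|\le\tau_L\lesssim\lambda$ shows that the unit in $\mathcal C_j$ has $|c_i-c_j^\star|\lesssim\lambda$. Together with $\varrho\lesssim\lambda^{2/3}$, this proves Theorem 4. ∎

## E Fine-tuning: Proof of Theorem 5

Let $\Phi_W=\nabla_Wf_W$, using the sign function at kinks. Let $W_\star$ be the teacher's coordinates, matched to the pruned network. Put $\Gamma=\mathbb E[\Phi_{W_\star}\Phi_{W_\star}^T]$.

We claim that $\kappa^{-C}I\preceq\Gamma\preceq\kappa^CI$. The upper bound is immediate. For smooth units, the lower bound follows from Assumption 2(b).

For ReLU units, the linear block is orthogonal to the others by parity. Differentiating the expansion in Section D.2 gives
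$$\Big\|\sum_j\operatorname{sgn}(w_j^\star\cdot x)\,e_j\cdot x\Big\|^2\ge b_s\Big\|\sum_jQ_j\Big\|^2,\qquad Q_j=\frac d{dt}\Big|_{t=0}\frac{(w_j^\star+te_j)^{\otimes s}}{\|w_j^\star+te_j\|^{s-1}}.$$
Here $\|Q_j\|\ge\|e_j\|$, while $|\langle Q_j,Q_{j'}\rangle|\le4s^2e^{-(s-2)/\kappa}\|e_j\|\|e_{j'}\|$ for $j\ne j'$. Taking an even $s\asymp\kappa^2$ with a large constant proves the claim.

Let $e=W-W_\star$, with $\|e\|\le\varrho\le\lambda^{1/30}$. Assumption 1 gives, for all unit vectors $e'$,
$$\|(\Phi_W-\Phi_{W_\star})\cdot e'\|_n\lesssim\sqrt{\varrho+\delta}.$$
For smooth units this uses the second derivatives. For ReLU units it uses that the signs differ only on wedges of angle $\lesssim\varrho$. Integrating along the segment from $W_\star$ to $W$,
$$\|f_W-f_\star-\Phi_{W_\star}\cdot e\|_n\lesssim\sqrt{\varrho+\delta}\,\|e\|.$$
Both bounds also hold in the population norm. The gradient of the empirical loss is therefore
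$$\Gamma e-\mathbb E_n[\varepsilon\Phi_W]+O(\sqrt{\varrho+\delta}\,\|e\|),\qquad\text{with }\ \|\mathbb E_n[\varepsilon\Phi_W]\|\lesssim\zeta.\tag{23}$$

For a step size $\alpha\le1/\|\Gamma\|$, it follows that
$$\|e_{t+1}\|\le\big(1-\tfrac12\alpha\lambda_{\min}(\Gamma)\big)\|e_t\|+O(\alpha\zeta).$$
The pruned network starts in the ball of radius $\lambda^{1/30}$, and this recursion keeps it there. The first statement follows.

For the second statement, Section D.1 allows us to take $\delta=C\kappa(D/n)^{1/3}$. Eventually $\|e_t\|\lesssim\zeta_n+o(1)$ as $t\to\infty$, so we may take $\varrho\lesssim\delta$. Apply the union bound leading to (6) to differences of signs, whose empirical covariances are now $\lesssim\delta$. This gives
$$\|\mathbb E_n[\varepsilon(\Phi_W-\Phi_{W_\star})]\|\lesssim\sqrt\delta\,\zeta_n.$$
Put $b=\mathbb E_n[\varepsilon\Phi_{W_\star}]$. By (23), $\limsup_t\|e_t-\Gamma^{-1}b\|\lesssim\sqrt\delta\,\zeta_n$, and so
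$$\limsup_t\|f_{W_t}-f_\star\|\le\|\Gamma^{-1/2}b\|+O(\sqrt\delta\,\zeta_n).$$

The last term is at most $\sigma\sqrt{D/n}$, because $n/D\ge\lambda^{-40}$. Given the inputs, $\Gamma^{-1/2}b$ is Gaussian in dimension $(r+1)d$, with covariance at most $2\sigma^2I/n$. Its norm is therefore at most $C\sigma\sqrt{rD/n}$ with the stated probability. ∎
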